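# A 3D Ginibre point field in a general potential

Claude

*Autonomous unpublished manuscript*

> Kargin's three-dimensional Ginibre field is built from quaternion polynomials orthogonal with respect to the standard Gaussian weight. We replace this weight by $e^{-nV}$, where $V$ has a locally Dini continuous gradient, grows faster than $\log|x|$, and need not have any symmetry. We find the limiting radial density. At every nonzero radius where this density is positive, we show that Kargin's bulk asymptotics hold once the directions of the points are centered and scaled to unit variance. We also find the limit at the center when the density is positive there. If $V$ is $C^2$ and has a unique, non-degenerate minimum on a bulk sphere, the field near that sphere contracts to a filament, and we identify its scaling limit.

## 1. Introduction

A determinantal point field is a random configuration of points whose correlation functions are the minors of a single kernel (see Soshnikov [15]). A basic example in the plane is the Ginibre ensemble [8]. Its kernel reproduces the complex polynomials of degree less than $n$ under a Gaussian weight.

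Kargin [9] constructed an analogue in $\mathbb R^3$ from quaternion polynomials. He expressed these through Hermite polynomials and computed the asymptotics of the density and of the kernel. His bulk limit is the kernel

$$\frac{\sin(\sigma-\tau)}{\sigma-\tau}\,\frac{1-uv}{2},\tag{1}$$

where $\sigma,\tau$ are rescaled radii and $u,v$ are directions. This calculation depends on the Gaussian form of the weight and on its rotational invariance. We know of no results for other weights. The aim of this paper is to remove both restrictions.

Identify $\mathbb R^3$ with the pure quaternions. Let $S^2$ be the unit sphere and $du$ its area measure. Our background measure is $w_n(x)\,dx$, where

$$w_n(x)=h(x)e^{-nV(x)}.$$

The following assumptions are in force throughout.

* $V\in C^1(\mathbb R^3)$, and on every ball the modulus of continuity $\omega$ of $\nabla V$ satisfies $\int_0^1\omega(y)\,dy/y<\infty$. A locally Hölder gradient is enough.
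* $V(x)/\log|x|\to+\infty$ as $|x|\to\infty$.
* $h$ is continuous, positive and bounded.

On the polynomials $\sum x^ka_k$, $a_k\in\mathbb H$, we use the scalar product $\langle P,R\rangle=\int\overline PR\,w_n\,dx$. Gram–Schmidt orthogonalization of $1,x,\dots,x^{n-1}$ gives orthonormal polynomials $P_0,\dots,P_{n-1}$. We study the determinantal field with the kernel

$$K_n(x,y)=\sum_{k=0}^{n-1}P_k(x)\overline{P_k(y)}.$$

For $V=|x|^2/2$ and constant $h$, this is Kargin's field contracted by the factor $\sqrt n$.

For scalar weights on the line, universality of the sine kernel is classical (Pastur and Shcherbina [13], Deift et al. [5], Levin and Lubinsky [10]). Our problem reduces to a $2\times2$ matrix weight on the line. The reduction uses a form of the representation formula for slice regular functions [3]. Gauntlett and Kimsey [7] use matrix polynomials in a related way on the quaternionic unit sphere.

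Varying matrix weights have been treated by Riemann–Hilbert methods when only a scalar factor depends on $n$ (Deaño and Román [4]), and for a commuting algebraic family (Alves [1]). Our matrix weight belongs to neither class. It need not be analytic, its eigenvectors depend on $n$, and its condition number can grow like a power of $n$. We work instead with normal families and Paley–Wiener spaces, following Lubinsky [11] and Levin and Lubinsky [10]. We also use discretized potentials and fast decreasing polynomials, as in Totik [16] and Saff and Totik [14]. The versions of these tools that we need are proved below.

Section 2 states the results, and Section 3 defines the point fields. Section 4 is about the polynomials and Section 5 about the kernel. Section 6 lists open problems. One construction is postponed to the appendix.

## 2. Brief description of the results

Each statement carries the number of the section that contains its proof.

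The radii of the points are governed by the even function

$$Q(t)=\min_{u\in S^2}V(ut),\qquad t\in\mathbb R.$$

This function can have corners even when $V$ is a polynomial. Let $\mu$ be its equilibrium measure, that is, the probability measure on $\mathbb R$ that minimizes

$$\int Q\,d\mu-\iint\log|s-t|\,d\mu(s)\,d\mu(t).$$

It is even and compactly supported. With a suitable constant, the potential

$$\Phi(z)=2\int\log|z-t|\,d\mu(t)+\text{const}$$

satisfies $\Phi\le Q$ on $\mathbb R$, with equality on the support. We will show that the distribution function of $\mu$ has a bounded derivative $\rho$, which exists at every point. Put

$$J=\{t\in\mathbb R:\Phi(t)=Q(t)\},\qquad \Sigma=\{x\in\mathbb R^3:|x|\in J,\ V(x)=Q(|x|)\}.$$

Both sets are compact. The *radial density* of the field is

$$\mathfrak p_n(s)=s^2\int_{S^2}K_n(us,us)\,w_n(us)\,du .$$

**Theorem 5.2.** *We have $\mathfrak p_n(s)/n\to2\rho(s)$ for every $s>0$, and also in $L^1(0,\infty)$. Every neighborhood of $\Sigma$ contains all $n$ points with probability at least $1-Ce^{-cn}$, for some $C,c>0$.*

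Thus the points gather where $V$ is smallest on each sphere.

Now fix $r\ge0$ with $\rho(r)>0$, and let

$$s=r+\frac{\sigma}{\pi\rho(r)n},\qquad t=r+\frac{\tau}{\pi\rho(r)n},\qquad Z_n(s)=\int_{S^2}w_n(us)\,du .$$

The rescaled kernel is

$$\mathcal K_n\big((u,\sigma),(v,\tau)\big)=\frac{st\sqrt{Z_n(s)Z_n(t)}}{2n\rho(r)}\,K_n(us,vt).$$

The weight induces the probability measure $\nu_{n,r}(du)=w_n(ur)\,du/Z_n(r)$ on $S^2$. Let $\mathbf m=\int u\,d\nu_{n,r}$ be its mean. Its variance is $1-|\mathbf m|^2$, and we define the *standardized direction*

$$\hat u=\frac{u-\mathbf m}{\sqrt{1-|\mathbf m|^2}},\qquad \langle u\rangle=\sqrt{1+|\hat u|^2}.\tag{2}$$

We write $\operatorname{sinc}\sigma=\sin\sigma/\sigma$. The main result is the following.

**Theorem 5.3.** *Let $r>0$ be any radius with $\rho(r)>0$. Then, as $n\to\infty$,*

$$\mathcal K_n\big((u,\sigma),(v,\tau)\big)=\operatorname{sinc}(\sigma-\tau)\,\frac{1-\hat u\hat v}{2}+o(1)\,\langle u\rangle\langle v\rangle ,$$

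*uniformly for $u,v\in S^2$ and bounded $\sigma,\tau$.*

On the diagonal the main term equals $\langle u\rangle^2/2$, so the error is small in the natural relative sense. For a radial weight $\hat u=u$, and the limit is (1). The Gaussian case is Theorem 5.10 of [9]. No regularity of $\mu$ or of the set of minimizers is assumed. Unlike the Gaussian calculation in [9], the proof gives no rate of convergence.

The theorem also determines the local law of the field. For a probability measure $\nu$ on $S^2$ that is not a point mass, define $\hat u$ by (2), using the mean of $\nu$. Let $\mathcal X_\nu$ be the determinantal field on $S^2\times\mathbb R$ with kernel $\pi^{-1}\operatorname{sinc}(\sigma-\tau)(1-\hat u\hat v)$ and background measure $\nu\otimes d\sigma$.

**Corollary 5.4.** *Let $r>0$ and $\rho(r)>0$. On every window $|\sigma|\le L$, the total variation distance between the rescaled field $\{(u_j,\sigma_j)\}$ and $\mathcal X_{\nu_{n,r}}$ tends to zero. The rescaled radii $\{\sigma_j\}$ converge to the union of two independent sine processes, each of intensity $1/\pi$.*

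**Corollary 5.5.** *Suppose in addition that $V\in C^2$ and that $u\mapsto V(ur)$ has a unique minimizer $u_*$, with positive definite Hessian $H$. Let $\zeta$ be $\sqrt n$ times the projection of $u$ on the plane $u_*^\perp\cong\mathbb C$. Then, on every window $|\sigma|\le L$, the field $\{(\zeta_j,\sigma_j)\}$ converges in total variation to the determinantal field on $\mathbb C\times\mathbb R$ with kernel*

$$\frac{\sin(\sigma-\tau)}{\pi(\sigma-\tau)}\Big(1+\frac{\zeta\,\overline{\zeta'}}{\operatorname{tr}H^{-1}}\Big).$$

*The background measure is the product of $d\sigma$ and the centered Gaussian measure with covariance $H^{-1}$.*

For example, take $V=|x-b|^2/2$. For $b=0$ the points fill a ball. For every fixed $b\ne0$, however small, they collapse onto the ray through $b$, and Corollary 5.5 applies at each bulk radius with $H=r|b|I$.

The limit at the center does not depend on the weight.

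**Theorem 5.6.** *Let $r=0$ and $\rho(0)>0$. Then, uniformly for $u,v\in S^2$ and bounded $\sigma,\tau\ge0$,*

$$\mathcal K_n\to\operatorname{sinc}(\sigma-\tau)\frac{1-uv}2-\operatorname{sinc}(\sigma+\tau)\frac{1+uv}2+uv\,\operatorname{sinc}\sigma\,\operatorname{sinc}\tau .$$

*If instead $\nabla V(0)\neq0$, then $\rho(0)=0$, and some fixed ball around the origin is empty with probability at least $1-Ce^{-cn}$.*

Below, $c$ and $C$ denote positive constants independent of $n$, and $n$ is assumed to be large.

## 3. Definition of the point fields

### 3.1. Existence results

We realize $\mathbb H$ inside the complex $2\times2$ matrices, so that quaternion conjugation becomes the adjoint. The letter $i$ denotes the complex scalar, which commutes with $\mathbb H$. It is different from the quaternion $\mathbf i$.

A field is *determinantal* with kernel $K$ if its correlation functions with respect to the background measure are the Moore determinants $\operatorname{Det}_M[K(x_j,x_l)]$.

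The Dyson–Mehta theorem ([6], [12]; see [9, Theorem 3.4]) states that if $P_0,\dots,P_{n-1}$ are orthonormal quaternion functions, then $\sum P_k(x)\overline{P_k(y)}$ is the kernel of a determinantal field with exactly $n$ points. So our field exists.

We use the following properties of the Moore determinant of a self-adjoint matrix $M$ (see Aslaksen [2]).

* It is a polynomial in the real components of the entries, and it is the usual determinant if the entries lie in $\mathbb R+\mathbb R\mathbf i$.
* Replacing $M_{jl}$ by $\bar e_jM_{jl}e_l$ multiplies it by $\prod|e_j|^2$.
* If $M\ge0$, it is the nonnegative square root of the determinant of the corresponding complex matrix. By Hadamard's inequality, it is then at most $\prod M_{jj}$.

### 3.2. The fields $\mathcal X_\nu$

**Lemma 3.1.** *The field $\mathcal X_\nu$ exists. Its projection to $\mathbb R$ is the union of two independent sine processes.*

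*Proof.* The functions $1$ and $\hat u$ are orthonormal in $L^2(\nu)$. Hence

$$k(u,v):=1-\hat u\hat v=\frac{1+u\mathbf m+\mathbf mv-uv}{1-|\mathbf m|^2}\tag{3}$$

is a self-adjoint idempotent kernel of trace 2. Formula (3) shows that $u\,k(u,v)=k(u,v)\,v$.

Choose unit quaternions $e_u$, measurably in $u$, with $ue_u=e_u\mathbf i$. Then $\bar e_uk(u,v)e_v$ commutes with $\mathbf i$, so it lies in $\mathbb R+\mathbb R\mathbf i$. The proposed correlation functions are therefore those of an ordinary complex kernel. This kernel is the tensor product of a rank two projection and the sine projection $\mathsf S$.

A locally trace class orthogonal projection defines a determinantal field [15, Theorem 3]. For a bounded, compactly supported function $g$ on $\mathbb R$ we get $\mathbb E\prod(1+g(\sigma_j))=\det(1+g\mathsf S)^2$. This proves the second claim. $\square$

### 3.3. Comparison of fields

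Suppose that the $k$-th correlation measures of two fields have mass at most $C^k$ and differ by $\Delta_k$ in variation norm. The inclusion–exclusion formula for the law of a field gives

$$d_{TV}\le\sum_{k\ge1}\frac{2^k}{k!}\Delta_k .\tag{4}$$

## 4. Orthogonal polynomials

### 4.1. Scalar product

For $u\in S^2$, the matrix $\Pi_u=(1-iu)/2$ is an orthogonal projection of rank one. It satisfies $u\Pi_u=i\Pi_u$ and $\Pi_u+\Pi_{-u}=1$. Define the matrix weight

$$A(t)=\int_{S^2}\Pi_u\,w_n(ut)\,du,\qquad t\in\mathbb R .$$

Let $\mathcal P_n$ be the space of $\mathbb C^2$-valued polynomials $p$ of degree at most $n$ with $p(0)=0$. Give it the norm $\|p\|^2=\int_{\mathbb R}p^*Ap\,dt$, and let $N(s,t)$ be its $2\times2$ reproducing kernel.

**Lemma 4.1.** *For $s,t\ge0$,*

$$st\,K_n(us,vt)=\sum_{\alpha,\alpha'=\pm1}\alpha\alpha'\,\Pi_{\alpha u}\,N(\alpha s,\alpha't)\,\Pi_{\alpha'v}.\tag{5}$$

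*Proof.* For $P(x)=\sum x^ka_k$, put $\tilde P(t)=t\sum(it)^ka_k$. Since $(us)^k=(is)^k\Pi_u+(-is)^k\Pi_{-u}$, we have

$$sP(us)=\Pi_u\tilde P(s)-\Pi_{-u}\tilde P(-s).$$

Because $\Pi_u\Pi_{-u}=0$, integration in polar coordinates gives $\langle P,R\rangle=\int_{\mathbb R}\tilde P^*A\tilde R\,dt$. So the $2n$ columns of $\tilde P_0,\dots,\tilde P_{n-1}$ form an orthonormal basis of $\mathcal P_n$. Hence $N(s,t)=\sum\tilde P_k(s)\tilde P_k(t)^*$, and (5) follows. $\square$

In the rest of this section, $x$ and $y$ are real and $z=x+iy$.

### 4.2. The equilibrium measure

Let $\mathsf P$ denote the Poisson integral in either half-plane. By Fubini's theorem, $\Phi=\mathsf P\Phi$ off the real line.

By [14, Theorem I.1.3], the minimizer $\mu$ exists, is unique and has compact support. Moreover, $\Phi\ge Q$ on the support, and $\Phi\le Q$ outside a set of capacity zero. The last inequality then holds everywhere. Indeed, $\Phi(x)\le\Phi(x+iy)=\mathsf P\Phi(x+iy)$, and we can let $y\to0$ and use the continuity of $Q$.

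Fix $r\in J$ and a minimizer $u_*$ of $u\mapsto V(ur)$. Put

$$a=u_*\cdot\nabla V(u_*r),\qquad q(x)=Q(r+x)-Q(r)-ax,\qquad D(x)=(Q-\Phi)(r+x)\ge0,$$

$$\Phi_\lambda(z)=\lambda\big(\Phi(r+z/\lambda)-\Phi(r)\big).$$

Let $\omega$ be the modulus of continuity of $\nabla V$ on the ball of radius $1+\max J$.

**Lemma 4.2.** *The distribution function of $\mu$ is everywhere differentiable, and its derivative $\rho$ is bounded. For $r\in J$,*

$$\int_{-1}^1\frac{|q(x)|+D(x)}{x^2}\,dx<\infty .\tag{6}$$

*Let $\rho_0=\rho(r)$. As $\lambda\to\infty$, we have $\rho(r+\cdot/\lambda)\to\rho_0$ in the weak-star topology of $L^\infty$, and*

$$\Phi_\lambda(z)\to ax+2\pi\rho_0|y|\quad\text{locally uniformly in }\mathbb C.\tag{7}$$

*Proof.* Let $\psi(x)=\Phi(r+x)-\Phi(r)-ax\mathbf 1_{|x|\le1}$. Since $Q(r+x)\le V(u_*(r+x))$, we have

$$\psi=q-D\le q\le|x|\,\omega(|x|)\qquad\text{on }[-1,1].$$

Outside this interval, $\psi\le C\log(2+|x|)$. Thus $\int\psi^+x^{-2}dx\le C$, uniformly in $r\in J$. For $y>0$, the Poisson formula gives

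$$\frac1\pi\int\frac{\psi(x)\,dx}{x^2+y^2}=\frac{\Phi(r+iy)-\Phi(r)}y=\frac1y\int\log\Big(1+\frac{y^2}{(t-r)^2}\Big)d\mu(t)\ge\frac{\log2}{y}\,\mu[r-y,r+y].$$

It follows that $\mu[r-y,r+y]\le Cy$ for all $r\in J$, so $\mu$ has a bounded density $\mu'$. The left side is nonnegative, so monotone convergence gives $\psi/x^2\in L^1$. This proves (6).

Since $\mu'$ is bounded, $\Phi$ is continuous. For $y>0$ we have $\partial_y\Phi_\lambda=2\pi\mathsf P[\mu'(r+\cdot/\lambda)]$. Therefore

$$\Phi_\lambda(x)\le\Phi_\lambda(x+iy)\le\Phi_\lambda(x)+C|y|,\tag{8}$$

and the same holds for $\Phi$.

By reflection and oddness, the Poisson integral of $t\mathbf 1_{|t|\le1}$ is $x+O(|z|^2)$ near zero. So, for $y>0$,

$$\Phi_\lambda(z)=ax+o(1)+\frac y\pi\int\frac{\psi(t)}{t^2}\,\frac{t^2}{|t-z/\lambda|^2}\,dt .$$

The last fraction is at most $|z|^2/y^2$ and tends to 1. Hence $\Phi_\lambda\to ax+2\pi by$ for some constant $b$.

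These functions are harmonic and locally bounded in $y>0$, so their derivatives converge as well. Every weak-star limit point of $\mu'(r+\cdot/\lambda)$ therefore has Poisson integral $b$, and so equals $b$. Testing against the indicators of $[0,1]$ and $[-1,0]$ shows that the distribution function has derivative $b$ at $r$. Off $J$, the derivative is zero.

Finally, (8) and the symmetry in $y$ give (7). $\square$

### 4.3. The matrix weight

The next lemma shows that $A$, although it may be nearly singular, changes slowly relative to $A(r)$. For $r\in J$, define

$$B_n(x)=e^{n(Q(r+x/n)-Q(r))}A(r)^{-1/2}A(r+x/n)A(r)^{-1/2}.$$

**Lemma 4.3.** *(a) We have $A(t)\le Ce^{-nQ(t)}$ for all $t$, and $A(t)\ge cn^{-4}e^{-nQ(t)}$ for $t$ in a bounded set.*

*(b) Locally uniformly in $x$, we have $B_n(x)\to I$ and $nq(x/n)\to0$. In particular, $a=Q'(r)$. Moreover,*

$$\|B_n(x)\|\le C\min\big(n^4,e^{C\sqrt{|x|}}\big)\quad(x\in\mathbb R),\qquad \|B_n(x)^{-1}\|\le Ce^{C\sqrt{|x|}}\quad(|x|\le n).$$

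*Proof.* (a) The upper bound is immediate. On the cap of angular radius $1/n$ around a minimizer of $u\mapsto V(ut)$, we have $w_n(ut)\ge ce^{-nQ(t)}$. The integral of $\Pi_u$ over this cap has smallest eigenvalue $2\pi\sin^4(1/(2n))$. This gives the lower bound.

(b) Part (a) gives $\|B_n\|\le Cn^4$ everywhere and $\|B_n^{-1}\|\le Cn^4$ for $|x|\le n$. This settles the range $|x|\ge\log^2n$.

Put $\delta_u=V(ur)-Q(r)$ and $c_u=u\cdot\nabla V(ur)-a$. Call $u$ *good* if $\delta_u\le n^{-3/4}$. By (6), the function

$$\gamma(y)=\omega(y)+\frac{|q(y)|+|q(-y)|}{y}$$

satisfies $\int_0^1\gamma(y)\,dy/y<\infty$. So there is $y\in[n^{-1/2},n^{-1/4}]$ with $\gamma(y)\le C/\log n$.

The inequality $V(u(r\pm y))\ge Q(r\pm y)$ yields $\delta_u\pm c_uy+y\omega(y)\ge q(\pm y)$. For good $u$, therefore,

$$|c_u|\le\delta_u/y+\gamma(y)\le C/\log n .$$

Now let $|x|\le\log^2n$. Since $\omega(|x|/n)\le\omega(y)\le C/\log n$, every good $u$ satisfies

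$$nV\big(u(r+x/n)\big)=nV(ur)+ax+O(|x|/\log n).$$

The minimizers at $r+x/n$ are good, because they have $\delta_u\le Cn^{-1}\log^2n$. Minimizing over good $u$ gives $nq(x/n)=O(|x|/\log n)$. Consequently, uniformly over good $u$,

$$w_n\big(u(r+x/n)\big)e^{nQ(r+x/n)}=w_n(ur)e^{nQ(r)}\exp\big(O(|x|/\log n)+o(1)\big).\tag{9}$$

For the other directions, and for all $|x|\le\log^2n$,

$$w_n\big(u(r+x/n)\big)e^{nQ(r+x/n)}\le Ce^{-n^{1/4}+C\log^2n}.\tag{10}$$

By (a), these directions contribute at most $o(1)A(r+x/n)$ to $A(r+x/n)$, in the sense of quadratic forms. Integrating (9) against the positive matrices $\Pi_u$, we obtain

$$\|\log B_n(x)\|\le C|x|/\log n+o(1).$$

Since $|x|/\log n\le\sqrt{|x|}$ in this range, all claims follow. $\square$

### 4.4. Upper bounds for polynomials

**Lemma 4.4.** *For $p\in\mathcal P_n$ and $z\in\mathbb C$, we have $|p(z)|^2\le Cn^5\|p\|^2e^{n\Phi(z)}$.*

*Proof.* The function $\log|p|^2-n\Phi$ is subharmonic off $J$ and bounded above at infinity. So it attains its maximum at some $t_0\in J$.

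For $|z-t_0|\le1/n$, (8) gives $n\Phi(z)\le nQ(x)+C\le nQ(t_0)+C$. Thus $|p(z)|\le C|p(t_0)|$ in this disc. By Cauchy's estimate, $|p(t)|\ge|p(t_0)|/2$ for $|t-t_0|\le c/n$. Lemma 4.3(a) now gives $\|p\|^2\ge cn^{-5}|p(t_0)|^2e^{-n\Phi(t_0)}$. $\square$

For $r\in J$, we rescale polynomials by

$$T_np(z)=n^{-1/2}e^{-az/2}A(r)^{1/2}p(r+z/n).$$

If $f_n=T_np_n$, then

$$\|p_n\|^2=\int F_n(x)\,dx,\qquad F_n(x)=f_n(x)^*B_n(x)f_n(x)\,e^{-nq(x/n)}.\tag{11}$$

Let $\mathcal H_r$ be the space of $\mathbb C^2$-valued entire functions of exponential type at most $\pi\rho_0$ that belong to $L^2(\mathbb R)$. If $r=0$, we also require $f(0)=0$.

By the Paley–Wiener theorem, $\mathcal H_r$ has the reproducing kernel $\mathcal S_r(x,x')I$, where

$$\mathcal S_r(x,x')=\rho_0\operatorname{sinc}\big(\pi\rho_0(x-x')\big)-\mathbf 1_{r=0}\,\rho_0\operatorname{sinc}(\pi\rho_0x)\operatorname{sinc}(\pi\rho_0x').$$

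If $\rho_0=0$, the space is trivial. Otherwise, the finite sums

$$f(z)=\sum_j\xi_j\frac{\sin\pi\rho_0z}{z-j/\rho_0},\qquad\xi_j\in\mathbb C^2,\ j\in\mathbb Z\quad(j\ne0\text{ if }r=0),\tag{12}$$

are dense in it.

**Lemma 4.5.** *If $p_n\in\mathcal P_n$ and $\|p_n\|\le1$, then the functions $f_n=T_np_n$ are locally uniformly bounded in $\mathbb C$. Every limit $f$ along a subsequence lies in $\mathcal H_r$, and $\|f\|_{L^2}\le\liminf\|p_n\|$ along that subsequence.*

*Proof.* Let $g_n=e^{az/2}f_n$, which is a polynomial, and put $\eta_n=\log|g_n|^2-\Phi_n$. Lemmas 4.3(a) and 4.4 give $\eta_n\le C\log n$. On the real line, $\Phi_n(x)=ax+nq(x/n)-nD(x/n)$, so we also have

$$\eta_n(x)\le\log F_n(x)+\log\|B_n(x)^{-1}\|+nD(x/n).$$

Use the first bound for $|x|>\sqrt n$ and the second for $|x|\le\sqrt n$. For all real $x$, this gives

$$\eta_n(x)\le\log(1+F_n(x))+C\big(1+\sqrt{|x|}\big)+d_n(x),\qquad d_n(x)=nD(x/n)\mathbf 1_{|x|\le\sqrt n}.\tag{13}$$

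By (6),

$$\int d_n(x)\,x^{-2}dx=\int_{|x|\le n^{-1/2}}D(x)\,x^{-2}dx\to0.$$

So the right side of (13) is nonnegative and bounded in $L^1(dx/(1+x^2))$.

Every scalar polynomial $g$ satisfies $\log|g|\le\mathsf P\log|g|$. Applying this to $\xi^*g_n$ for unit vectors $\xi$, and using $\Phi_n=\mathsf P\Phi_n$, we get $\eta_n\le\mathsf P\eta_n$ in both half-planes.

The Poisson kernel with pole at $t$ has area integral at most $C/(1+t^2)$ over a fixed disc. Hence $\eta_n^+$ is bounded in $L^1_{loc}(\mathbb C)$. By (7), so is $\log^+|f_n|$. Subharmonicity now gives local boundedness.

Let $f$ be a limit. We estimate the Poisson integrals of the three terms in (13).

* By Jensen's inequality, the first is at most $\log(1+1/|y|)$.
* The second is at most $C(1+\sqrt{|z|})$.
* The third is at most $|z|^2|y|^{-1}\int d_n(t)\,t^{-2}dt$, which tends to zero.

Together with (7), this gives

$$\log|f(z)|^2\le2\pi\rho_0|y|+C\big(1+\sqrt{|z|}\big)+\log(1+1/|y|).$$

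Averaging over discs of radius 1 removes the last term. Thus $f$ has type at most $\pi\rho_0$.

The norm bound follows from (11), Lemma 4.3(b) and Fatou's lemma. If $r=0$, then $f_n(0)=0$ for every $n$. $\square$

### 4.5. Lower bounds for polynomials

We need two families of scalar polynomials. The first imitates the sine. The second decays fast enough to offset the growth of $B_n$. Put

$$\kappa_m(x)=\begin{cases}|x|^{2/3},&|x|\le3\sqrt m,\\ m^{1/4}\log|x|,&|x|>3\sqrt m.\end{cases}$$

**Lemma 4.6.** *Let $\rho_0>0$. For all large $m$ there are polynomials $E_m$ and $R_m$, of degree at most $m$ and with only real zeros, that have the following properties. The constants do not depend on $m$.*

*(a) $E_m(0)=0$, and $e^{-az/2}E_m(z)\to\sin\pi\rho_0z$ locally uniformly. Also, $|E_m(x+i)|^2\le(2+|x|)^Ce^{\Phi_m(x)}$.*

*(b) $R_m(0)=1$, and the $R_m$ are locally uniformly bounded. Also, $|R_m(x)|^2\le Ce^{\Phi_m(x)-c\kappa_m(x)}$.*

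The proof is given in Appendix A.

**Lemma 4.7.** *For $r\in J$, $x_0\in\mathbb R$ and $\xi\in\mathbb C^2$,*

$$\lim_{n\to\infty}\ \sup_{p\in\mathcal P_n,\ \|p\|\le1}|\xi^*T_np(x_0)|^2=\mathcal S_r(x_0,x_0)|\xi|^2 .$$

*Proof.* The right side is the supremum of $|\xi^*f(x_0)|^2$ over the unit ball of $\mathcal H_r$. So Lemma 4.5 gives the upper bound.

For the lower bound, we may assume $\rho_0>0$. Pass to a subsequence that realizes the lower limit, and fix $f\ne0$ of the form (12). Let $x_{j,k}$ be the zero of $E_k$ that tends to $j/\rho_0$, and put

$$Y_k(z)=\sum_j\xi_j\frac{E_k(z)}{z-x_{j,k}} .$$

Then $\deg Y_k<k$ and $e^{-az/2}Y_k\to f$. The modulus of a polynomial with real zeros is nondecreasing in $|y|$. Hence $|E_k(x)/(x-x_{j,k})|\le|E_k(x+i)|$, and

$$|Y_k(x)|^2\le C(2+|x|)^Ce^{\Phi_k(x)}.$$

Fix $0<\varepsilon<1/2$, and let $m=\lfloor\varepsilon n\rfloor$ and $k=n-m$. Put

$$g_n(z)=\Big(1+\frac z{nr}\Big)Y_k(kz/n)\,R_m(mz/n),$$

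omitting the first factor if $r=0$. In both cases $\deg g_n\le n$ and $g_n(-nr)=0$. So $e^{-az/2}g_n=T_np_n$ for some $p_n\in\mathcal P_n$.

Along a further subsequence, $e^{-az/2}R_m$ converges to an entire function $G$. Then

$$T_np_n\to f_\varepsilon(z):=f\big((1-\varepsilon)z\big)\,G(\varepsilon z).$$

Next, $\Phi_k(kx/n)+\Phi_m(mx/n)=\Phi_n(x)\le ax+nq(x/n)$. The integrand in (11) therefore satisfies

$$F_n(x)\le C(2+|x|)^C\,\|B_n(x)\|\,e^{-c\kappa_m(mx/n)}.$$

If $|mx/n|\le3\sqrt m$, we use $\|B_n(x)\|\le Ce^{C\sqrt{|x|}}$. Otherwise $|x|>\sqrt n$, and we use $\|B_n(x)\|\le Cn^4\le C|x|^8$. In both cases, $F_n(x)\le C_\varepsilon/(1+x^2)$ for large $n$.

By dominated convergence, $\|p_n\|\to\|f_\varepsilon\|_{L^2}$. So the lower limit is at least $|\xi^*f_\varepsilon(x_0)|^2/\|f_\varepsilon\|_{L^2}^2$.

By Lemma 4.6(b) and (7), we have $|G|\le C$ on $\mathbb R$ and $|G(z)-1|\le C|z|$ for $|z|\le1$. These constants do not depend on $\varepsilon$. Thus $f_\varepsilon\to f$ pointwise and in $L^2$ as $\varepsilon\to0$. The density of the sums (12) completes the proof. $\square$

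## 5. Kernel

### 5.1. Asymptotics of the matrix kernel

**Theorem 5.1.** *Let $r\in J$. Uniformly for bounded real $x,x'$,*

$$n^{-1}e^{-a(x+x')/2}A(r)^{1/2}N(r+x/n,\,r+x'/n)A(r)^{1/2}\to\mathcal S_r(x,x')I .\tag{14}$$

*If $r\ne0$, then also*

$$n^{-1}A(-r)^{1/2}N(-r-x/n,\,r+x'/n)A(r)^{1/2}\to0 .\tag{15}$$

*Proof.* Take a unit vector $\xi$ and a real sequence $x_n'\to x'$. The polynomial

$$p_n=n^{-1/2}e^{-ax_n'/2}N(\cdot,\,r+x_n'/n)A(r)^{1/2}\xi$$

represents the functional $p\mapsto\xi^*T_np(x_n')$ on $\mathcal P_n$. Lemma 4.7, together with the equicontinuity provided by Lemma 4.5, gives

$$\|p_n\|^2=\xi^*T_np_n(x_n')\to\mathcal S_r(x',x').$$

Every limit $f$ of $T_np_n$ therefore lies in $\mathcal H_r$ and satisfies $\|f\|^2\le\mathcal S_r(x',x')=\xi^*f(x')$. It follows that

$$\|f-\mathcal S_r(\cdot,x')\xi\|^2=\|f\|^2-\mathcal S_r(x',x')\le0 .$$

So $T_np_n\to\mathcal S_r(\cdot,x')\xi$ locally uniformly, which is (14).

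By (11) and Lemma 4.3(b), we now have

$$\int_{|x|>L}F_n\,dx\to\int_{|x|>L}\mathcal S_r(x,x')^2\,dx .$$

The limit is arbitrarily small for large $L$. Hence, if $r\neq0$, the half-line that contains $-r$ contributes $o(1)$ to $\|p_n\|^2$.

Now rescale $p_n$ at the point $-r\in J$. By (11) and Lemma 4.3(b), the resulting functions tend to zero in $L^2_{loc}(\mathbb R)$. By Lemma 4.5, they tend to zero locally uniformly. This is (15). $\square$

### 5.2. Density

*Proof of Theorem 5.2.* Take half of the trace in (5). The terms with $\alpha\ne\alpha'$ vanish, and we get

$$s^2K_n(us,us)=\tfrac12\sum_\alpha\operatorname{tr}\big(\Pi_{\alpha u}N(\alpha s,\alpha s)\big),\qquad \mathfrak p_n(s)=\tfrac12\sum_\alpha\operatorname{tr}\big(A(\alpha s)N(\alpha s,\alpha s)\big).$$

For $s\in J$, formula (14) gives $\mathfrak p_n(s)/n\to2\rho(s)$.

Lemma 4.4 gives $\|N(t,t)\|\le Cn^5e^{n\Phi(t)}$. So, for $x\in\mathbb R^3$,

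$$K_n(x,x)\,w_n(x)\le Cn^5|x|^{-2}e^{-n(V(x)-\Phi(|x|))}.$$

Hence $\mathfrak p_n(s)\to0$ for $s\notin J$. Both $\mathfrak p_n/n$ and $2\rho$ are probability densities on $(0,\infty)$, so Scheffé's lemma gives convergence in $L^1$.

Outside a neighborhood of $\Sigma$, we have $V(x)-\Phi(|x|)\ge\delta$ for some $\delta>0$. The function $|x|^{-2}e^{\Phi(|x|)-V(x)}$ is integrable on $\mathbb R^3$. So the expected number of points outside the neighborhood is at most $Cn^5e^{-(n-1)\delta}$. $\square$

### 5.3. Kernel asymptotics in the bulk

*Proof of Theorem 5.3.* For $\alpha=\pm1$, put

$$\Gamma_\alpha=\frac{A(\alpha r)}{Z_n(r)}=\frac{1-i\alpha\mathbf m}2,\qquad\text{so that}\qquad\Gamma_\alpha^{-1}=\frac{2(1+i\alpha\mathbf m)}{1-|\mathbf m|^2}.$$

Since $Z_n=\operatorname{tr}A$, Lemma 4.3(b) gives $Z_n(r+x/n)=Z_n(r)e^{-ax}(1+o(1))$. Apply Theorem 5.1 at $r$ and at $-r$, where the slope is $-a$. We obtain

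$$\frac{\sqrt{Z_n(s)Z_n(t)}}{n\rho(r)}\,N(\alpha s,\alpha't)=\Gamma_\alpha^{-1/2}\big(\delta_{\alpha\alpha'}\operatorname{sinc}(\sigma-\tau)\,I+o(1)\big)\Gamma_{\alpha'}^{-1/2}.$$

Substitute this in (5). For the main term, (3) gives

$$\sum_\alpha\Pi_{\alpha u}\Gamma_\alpha^{-1}\Pi_{\alpha v}=\sum_\alpha\frac{(1-i\alpha u)(1+i\alpha\mathbf m)(1-i\alpha v)}{2(1-|\mathbf m|^2)}=1-\hat u\hat v .$$

The four error terms are controlled by the identity

$$\|\Pi_{\alpha u}\Gamma_\alpha^{-1/2}\|^2=\operatorname{tr}(\Pi_{\alpha u}\Gamma_\alpha^{-1})=\frac{2(1-u\cdot\mathbf m)}{1-|\mathbf m|^2}=\langle u\rangle^2 .\tag{16}$$

Each of them is therefore $o(1)\langle u\rangle\langle v\rangle$. $\square$

*Proof of Corollary 5.4.* The rescaled field has the kernel $\frac2\pi\mathcal K_n$ with respect to $\nu_{n,s}(du)\,d\sigma$. For this field and for $\mathcal X_{\nu_{n,r}}$, divide the kernel by $\langle u\rangle\langle v\rangle$ and multiply the background measure by $\langle u\rangle^2$. This does not change the fields.

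By Theorem 5.3, the two new kernels are uniformly bounded on the window, and their difference tends to zero uniformly. The measure $\langle u\rangle^2\nu_{n,r}$ has mass 2. We claim that, uniformly on the window,

$$\int\langle u\rangle^2\,d|\nu_{n,s}-\nu_{n,r}|\to0 .$$

Indeed, by (16) and Lemma 4.3(a), $\langle u\rangle^2\le Cn^4$. So (10) and Lemma 4.3(a) show that the directions that are not good contribute $o(1)$. On the good directions, (9) shows that $d\nu_{n,s}/d\nu_{n,r}\to1$ uniformly.

Thus the $k$-th correlation measures differ by $o(1)$ in variation norm. By Hadamard's inequality, their masses are at most $C^k$. Now apply (4) and Lemma 3.1. $\square$

*Proof of Corollary 5.5.* By Corollary 5.4, it is enough to find the limit of $\mathcal X_{\nu_{n,r}}$. We have $V(ur)-Q(r)\ge c|u-u_*|^2$. So the expected number of points in the window that lie over the hemisphere opposite to $u_*$ tends to zero.

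On the other hemisphere, $\zeta$ is a coordinate. By Laplace's method, the density of $\zeta$ under $\nu_{n,r}$ is at most $Ce^{-c|\zeta|^2}$ and converges pointwise to the Gaussian density with covariance $H^{-1}$. Also, $\sqrt n(u-u_*)=\zeta+O(|\zeta|^2/\sqrt n)$. Hence

$$\sqrt n(\mathbf m-u_*)\to0,\qquad n(1-|\mathbf m|^2)=n\int|u-\mathbf m|^2d\nu_{n,r}\to\operatorname{tr}H^{-1}.$$

It follows that $\hat u\to\zeta/\sqrt{\operatorname{tr}H^{-1}}$ and $|\hat u|\le C(1+|\zeta|)$.

Fix a unit vector $e\perp u_*$. We identify $u_*^\perp$ with $\mathbb C$ by writing its elements as $\zeta e$, with $\zeta\in\mathbb R+\mathbb Ru_*$. Then $-(\zeta e)(\zeta'e)=\zeta\overline{\zeta'}$. So the kernel converges pointwise to the stated one, which is a projection kernel.

Dominated convergence gives convergence of the correlation measures in variation norm, and (4) applies. $\square$

### 5.4. Kernel asymptotics at the center

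*Proof of Theorem 5.6.* Let $\rho(0)>0$. Since $Q$ is even, $a=Q'(0)=0$. We also have $A(0)=\frac12Z_n(0)I$ and $Z_n(s)/Z_n(0)\to1$. So (5) and (14) give

$$\mathcal K_n\to\sum_{\alpha,\alpha'}\alpha\alpha'\big(\operatorname{sinc}(\alpha\sigma-\alpha'\tau)-\operatorname{sinc}\sigma\operatorname{sinc}\tau\big)\Pi_{\alpha u}\Pi_{\alpha'v}.$$

The stated formula follows from $\sum_\alpha\Pi_{\alpha u}\Pi_{\pm\alpha v}=(1\mp uv)/2$.

If $\nabla V(0)\ne0$, then $Q(t)=V(0)-|\nabla V(0)|\,|t|+o(t)$ is not differentiable at zero. By Lemma 4.3(b), $0\notin J$. Hence $\rho(0)=0$ and $0\notin\Sigma$, and Theorem 5.2 applies. $\square$

The Gaussian formula in [9, Theorem 5.11] concerns $\sigma,\tau$ of order $\sqrt n$. In the arXiv version, its term with $\sigma+\tau$ is printed with a plus sign. The minus sign in Theorem 5.6 can be checked at $\sigma=0$, where $\mathcal K_n$ vanishes.

## 6. Open problems

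1. Is there an analogue of Theorem 5.3 at a regular edge, with the Airy kernel in place of the sine kernel?
2. What is the rate of convergence in Corollary 5.5 for smooth $V$?
3. Does Theorem 5.3 remain true at almost every bulk radius if $V$ is only $C^1$?

## Appendix A. Proof of Lemma 4.6

We begin with a discretization estimate. Let $\lambda$ be a compactly supported measure on $\mathbb R$, with mass at most $m$ and density at most $\sup\rho$. Let $\Lambda$ be its distribution function, and let $U(z)=2\int\log|z-t|\,d\lambda(t)$.

Fix $\beta\in(0,1]$. For each of the levels $\beta,\beta+1,\dots$ that does not exceed $\lambda(\mathbb R)$, choose one point where $\Lambda$ takes this value. Let $E$ be a polynomial whose zeros are exactly these points, all simple. Then $\deg E\le m$.

**Lemma A.1.** *For $|\operatorname{Im}z|\ge1$,*

$$\Big|\log|E(z)/E(i)|^2-U(z)+U(i)\Big|\le12\log(2+|z|).$$

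*Proof.* The counting function of the zeros differs from $\Lambda$ by at most 1. The function $\varphi(t)=\log|(z-t)/(i-t)|^2$ vanishes at $\pm\infty$. So, after integration by parts, the left side is at most the total variation of $\varphi$.

We have $|\varphi|\le2\log(2+|z|)$. The numerator of $\varphi'$ has degree at most 2, so the line splits into at most three intervals on which $\varphi$ is monotone. This gives the bound. $\square$

**Proof of Lemma 4.6(a).** Take $d\lambda=\rho(r+t/m)\,dt$, so that $U-U(0)=\Phi_m$. Choose $\beta$ and the zeros so that $0$ is one of them. By Lemma 4.2, $\Lambda(t)-\Lambda(0)\to\rho_0t$. Hence the $j$-th zero, counted from the origin, tends to $j/\rho_0$.

Normalize $E_m$ by $e^{-ai/2}E_m(i)=\sin(\pi\rho_0i)$. Lemma A.1 gives

$$\big|\log|E_m(z)|^2-\Phi_m(z)\big|\le C\log(2+|z|),\qquad|y|\ge1 .$$

Together with (8), this proves the stated bound. For $|y|\le1$, we have $|E_m(z)|\le|E_m(x+i)|$. So the functions $e^{-az/2}E_m$ form a normal family.

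By (7), every limit $E$ has exponential type and satisfies

$$\big|\log|E(z)|-\pi\rho_0|y|\big|\le C\log(2+|z|),\qquad|y|\ge1 .$$

By Hurwitz's theorem, its zeros are simple and are exactly the points $j/\rho_0$. Hadamard's factorization gives $E(z)=b'e^{bz}\sin\pi\rho_0z$. The last display forces $b=0$, and the normalization forces $b'=1$. $\square$

**Proof of Lemma 4.6(b).** We remove a small part of the measure before discretizing it. Let

$$\ell=\sqrt m,\qquad\theta(t)=\min(1,|t|^{-1/3})\mathbf 1_{|t|\le\ell},\qquad d\lambda=(1-\theta(t))\,\rho(r+t/m)\,dt .$$

Then $U-U(0)=\Phi_m-\Psi_m$, where

$$\Psi_m(z)=2\int\log|1-z/t|\;\theta(t)\,\rho(r+t/m)\,dt .$$

Since $\lambda$ vanishes on $(-1,1)$, we can choose the zeros outside this interval. They are at least $1/\sup\rho$ apart. With the normalization $R_m(0)=1$, it follows that $|R_m(i)|\le C$.

The potential $U$ also satisfies (8), and $U(i)\ge U(0)$. Lemma A.1 and monotonicity in $|y|$ therefore give, for all $z$,

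$$\log|R_m(z)|^2\le\Phi_m(x)-\Psi_m(x)+C|y|+C\log(2+|z|).$$

For large $m$, a term $C\log(2+|x|)$ can be absorbed in $\frac c2\kappa_m(x)+C'$. So both claims of (b) will follow from

$$\Psi_m(x)\ge c\kappa_m(x)-C\log(2+|x|).\tag{17}$$

We consider three ranges of $x$. Note that $\chi(s)=|s|^{-1/3}\log|1-1/s|$ is integrable on $\mathbb R$.

*The range $|x|\le1$.* The substitution $t=xs$ gives $|\Psi_m(x)|\le C|x|^{2/3}$, and (17) follows.

*The range $1\le|x|\le3\ell$.* Replacing $\min(1,|t|^{-1/3})$ by $|t|^{-1/3}$ changes $\Psi_m(x)$ by $O(\log(2+|x|))$. After this replacement, the substitution $t=xs$ gives

$$2|x|^{2/3}\int_{-b}^b\chi(s)\,\rho(r+xs/m)\,ds,\qquad b=\ell/|x|\ge1/3 .$$

The functions $\chi\mathbf 1_{[-b,b]}$ with $b\in[1/3,\infty]$ form a compact subset of $L^1$, and $|x|/m\to0$ uniformly. By the weak-star convergence in Lemma 4.2, the integral equals $\rho_0I(b)+o(1)$, uniformly in $x$. Here

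$$I(b)=\int_0^bs^{-1/3}\log|1-s^{-2}|\,ds .$$

The function $I$ increases on $(0,2^{-1/2})$. After that it decreases to $I(\infty)=\frac{3\pi}2\cot\frac\pi3>0$. Hence $I(b)\ge c$ for $b\ge1/3$, and (17) follows.

*The range $|x|>3\ell$.* For $|t|\le\ell$, we have $|1-x/t|\ge|x|/\ell-1\ge(|x|/\ell)^{1/2}$. Also,

$$\int\theta(t)\,\rho(r+t/m)\,dt\ge\ell^{-1/3}\int_{-\ell}^{\ell}\rho(r+t/m)\,dt\ge c\,\ell^{2/3}.$$

Since $\log|x|\le(1+\log\ell)\log(|x|/\ell)$, we conclude that

$$\Psi_m(x)\ge c\,m^{1/3}\log(|x|/\ell)\ge c\,m^{1/4}\log|x| .$$

This completes the proof of (17). $\square$

## References

[1] V. Alves, Asymptotics of matrix orthogonal polynomials with non-scalar varying exponential weights, arXiv:2611.12262.

[2] H. Aslaksen, Quaternionic determinants, *Math. Intelligencer* 18 (1996), 57–65.

[3] F. Colombo, G. Gentili, I. Sabadini and D. Struppa, Extension results for slice regular functions of a quaternionic variable, *Adv. Math.* 222 (2009), 1793–1808.

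[4] A. Deaño and P. Román, Asymptotics of matrix orthogonal polynomials on the real line, arXiv:2508.04908.

[5] P. Deift, T. Kriecherbauer, K. T.-R. McLaughlin, S. Venakides and X. Zhou, Uniform asymptotics for polynomials orthogonal with respect to varying exponential weights and applications to universality questions in random matrix theory, *Comm. Pure Appl. Math.* 52 (1999), 1335–1425.

[6] F. J. Dyson, Correlations between eigenvalues of a random matrix, *Comm. Math. Phys.* 19 (1970), 235–250.

[7] C. J. Gauntlett and D. P. Kimsey, Orthogonal polynomials, a Szegő–Verblunsky theorem and Baxter's theorem on the quaternionic sphere, arXiv:2605.07787.

[8] J. Ginibre, Statistical ensembles of complex, quaternion, and real matrices, *J. Math. Phys.* 6 (1965), 440–449.

[9] V. Kargin, A 3D Ginibre point field, *J. Stat. Phys.* 171 (2018), 1067–1095. Theorem numbers refer to arXiv:1705.03118.

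[10] E. Levin and D. S. Lubinsky, Universality limits in the bulk for varying measures, *Adv. Math.* 219 (2008), 743–779.

[11] D. S. Lubinsky, Universality limits in the bulk for arbitrary measures on compact sets, *J. Anal. Math.* 106 (2008), 373–394.

[12] M. L. Mehta, *Random Matrices*, 3rd ed., Elsevier, 2004.

[13] L. Pastur and M. Shcherbina, Universality of the local eigenvalue statistics for a class of unitary invariant random matrix ensembles, *J. Stat. Phys.* 86 (1997), 109–147.

[14] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.

[15] A. Soshnikov, Determinantal random point fields, *Russian Math. Surveys* 55 (2000), 923–975.

[16] V. Totik, Asymptotics for Christoffel functions with varying weights, *Adv. Appl. Math.* 25 (2000), 322–351.
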